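# Two Coded Servers per Flexible Server: Absorbing Power-Law Traffic Surges in Large Multi-access Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Cloud systems over-provision each of their $k$ job types because they cannot predict where traffic will surge. A pool of $m$ fully flexible servers would absorb any surge of total rate below $m$, but each such server must store all $k$ files. We show that $(2+\varepsilon)m$ coded servers, each storing one file's worth of data, can play this role for any $k$. We assume exponential service times, files over a suitable field of characteristic two, a power-law bound on the concentration of the surge, and that $m/k$ exceeds a square-root staffing threshold that does not grow with $k$. Our routing policy does not know the arrival rates, which may vary adversarially. The rate of jobs that wait is stretched-exponentially small in $k$, even with a constant number of servers per type. No code, linear or not, improves the factor two as $k$ and the permitted concentration grow. We also obtain a sharp threshold: for Zipf traffic with unknown ranking and fixed mean rate per type, $O(k)$ servers suffice if and only if the Zipf exponent is below one.

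## 1 Introduction

A server in a multi-access cloud system can serve only the jobs whose data it holds. Demand shifts between job types faster than data can be moved, so operators provision every type for its own peak. This is costly when popularity is heavy-tailed. If $k$ files have Zipf popularity with exponent $\alpha<1$ and any file may become the most popular, replication needs order $k^{1+\alpha}$ servers to carry traffic of order $k$.

Flexible servers avoid this cost [3, 4], but they need memory for many job types. Choudhury, Wang and Joshi [1], building on [2], studied erasure-coded servers as a substitute that needs no extra memory. For fixed $k$, they showed that a few maximum-distance-separable (MDS) coded servers improve capacity and response time under skewed traffic. Their routing is probabilistic and uses the arrival rates, and each diverted job creates $k$ tasks. They left large $k$ and queue-length-based routing for future work.

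This leaves a basic question open. How many coded servers does it take to replace one fully flexible server, in both capacity and queueing delay, and must this number grow with $k$?

### 1.1 Main Contributions

We consider surges of total rate at most $m$ in which a fraction $x$ of the types receives rate at most $mKx^\beta$. Here $K\ge1$ and $\beta\in(0,1)$ are arbitrary constants.

- **Capacity.** If $m/k$ exceeds a square-root staffing threshold, a linear code in characteristic two covers all such surges with $(2+\varepsilon)m$ servers. As $K,k\to\infty$, every code needs $(2-o(1))m$ servers, even when the dedicated servers of all non-surging types are free to help (Theorem 1).
- **A threshold.** For Zipf traffic with unknown ranking and fixed mean rate per type, linear provisioning is possible exactly when $\alpha<1$ (Theorem 2). The web traces in [5] lie on this side of the threshold. MDS codes need $\Omega(k^{1+\alpha})$ servers there, however the types are split into groups.
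- **Delay.** The same $(2+\varepsilon)m$ servers admit a queue-aware policy under which almost no job waits, even for adversarially varying rates. As $K,k\to\infty$ and $\varepsilon\to0$, its response-time bound matches a worst-case lower bound for all policies and all codes with $O(m)$ coded servers (Theorem 3).

The constants in the construction are very large. The results describe fundamental limits and are not a design for small systems.

### 1.2 Related Work

Covering a given demand region with the fewest servers was posed as a largely open problem in [2]. The simplex code serves any demand of total rate about half its length, but it has length $2^k-1$ [2, 6]. The ratio $1/2$ also holds for random codes with fixed $k$ [7]. Thus the constant two is familiar for capacity when there are exponentially many servers. We attain it with $O(k)$ servers, online and with vanishing waiting time. Static load balancing for random demand is studied in [8].

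Tsitsiklis and Xu [4] obtain robust capacity and vanishing delay with uncoded expander architectures. Their flexibility degree must be much larger than $\log k$ and at least proportional to the peak rate. Bounded flexibility is known to be an obstacle in uncoded load balancing [9]. Our servers hold one file's worth of data, while the peak rate may be polynomial in $k$.

Expanders, product codes and locally decodable codes all appear in the work that introduced batch codes [10]. Asynchronous batch codes are studied in [11]. Batch codes must serve arbitrary request multisets, so the bound of Katz and Trevisan [13] prevents them from combining constant rate with linear batch size. Our power-law assumption avoids this obstruction.

Several of our tools are borrowed. The base code is the finite-geometry code analyzed by Guo, Kopparty and Sudan [12, Theorem 1.3]. We count blocked routes as in Clos networks [14], and our overflow levels resemble the layered induction of [15]. Theorem 2(b) uses the sampling argument of [13].

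## 2 Problem Formulation

There are $k$ job types. A type $i$ job requests file $X_i$, an element of a finite alphabet $\Sigma$ with $|\Sigma|\ge2$. For a vector $y$, write $y(S)=\sum_{i\in S}y_i$ and $|y|=y([k])$.

**Coded system.** Type $i$ has $s_i\ge0$ dedicated servers storing $X_i$, and $s_*=\max_i s_i$. There are $n_{\rm coded}$ further servers, so $n=|s|+n_{\rm coded}$. Each of these stores one element of $\Sigma$, which may be any function of the files, including a plain copy. Taking $s=0$ allows every code. A *recovery set* for type $i$ is a set of servers whose contents determine $X_i$. Let $\mathcal R_i$ be the family of these sets. By counting, $j$ servers determine at most $j$ files.

**Queueing model.** As in [1], an arriving job is assigned immediately to a recovery set and places one task in the first-come-first-served queue of each server in it. Service times are independent unit-rate exponentials. A job finishes when all its tasks finish. Its *waiting time* is the longest time that one of its tasks waits for service.

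The system starts empty. Arrivals occur one at a time with predictable intensities $\lambda_i(t)$, which may depend on the code and on the entire past. Constant intensities give the Poisson model of [1].

**Traffic model.** Fix $K\ge1$ and $\beta\in(0,1)$, and let $\varphi(x)=\min\{1,Kx^\beta\}$. For a surge volume $m>0$, put $\mu=m/k$ and
$$
\mathcal D=\{\lambda\ge0:\ \lambda(S)\le s(S)+m\,\varphi(|S|/k)\ \text{ for all }S\subseteq[k]\}.
$$
Equivalently, the *surge* $u=(\lambda-s)^+$ satisfies $u(S)\le m\varphi(|S|/k)$ for all $S$. Replacing $\varphi$ by $1$ gives the capacity region of the dedicated servers together with $m$ fully flexible servers.

**Example 1 (Zipf traffic).** Let $\mathcal Z_k$ consist of all rearrangements of the vector whose entries are proportional to $i^{-\alpha}$ and sum to $\nu k$. If $0<\alpha<1$, the $j$ largest entries carry a fraction at most $(j/k)^{1-\alpha}/(1-\alpha)$ of the traffic. Hence $\mathcal Z_k\subseteq\mathcal D$ for $s=0$, $\beta=1-\alpha$, $K=1/(1-\alpha)$ and any $m\ge\nu k$.

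**Performance metrics.**

**Definition 1 (Service Capacity Region).** As in [1, 2], $\Lambda$ is the set of $\lambda$ for which there are $\lambda_{i,U}\ge0$, $U\in\mathcal R_i$, with $\sum_U\lambda_{i,U}=\lambda_i$ for every type $i$ and $\sum_i\sum_{U\ni v}\lambda_{i,U}\le1$ for every server $v$.

**Definition 2 (Mean Response Time).** For constant $\lambda\ne0$,
$$
\mathbb E[T]=\limsup_{t\to\infty}\frac{\mathbb E[\text{total response time of the jobs arriving in }[0,t]]}{|\lambda|\,t}.
$$

**Organization of the paper.** Section 3 treats capacity, Section 4 treats response time, and Section 5 concludes. The appendices contain the complete proofs.

## 3 Service Capacity Region

A *grouped MDS system* partitions the types and servers into groups. Each group consists of replicas and the parity symbols of a systematic MDS code, as suggested in [1]. Replication is a special case.

**Lemma 1 (Grouped MDS Systems).** *If a grouped MDS system can serve each type alone at rate $y$, then $n\ge ky/2$.*

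Such systems therefore save at most a factor of two over provisioning for the peak. General codes do much better. Put
$$
j_*=\lceil kK^{-1/\beta}\rceil,\qquad x_*=j_*/k\le K^{-1/\beta}+1/k .
$$

**Theorem 1 (Cost of Covering a Surge).**

*(a) For every $\varepsilon\in(0,1)$ there are a constant $C$ and a power of two $q$, depending only on $(\varepsilon,\beta,K)$, with the following property. If $\Sigma$ is a vector space over $\mathbb F_q$ and*
$$
\mu\ge C\sqrt{1+s_*},\tag{1}
$$
*then some linear code with $n_{\rm coded}\le(2+\varepsilon)m$ satisfies $\mathcal D\subseteq\Lambda$.*

*(b) Every code with $\mathcal D\subseteq\Lambda$, over any alphabet, has*
$$
n_{\rm coded}\ge\frac{2m}{1+x_*}.
$$
*This holds even if $\Lambda$ is only required to contain those $\lambda\in\mathcal D$ in which all non-surging types have rate zero.*

Some limit on the concentration of traffic is necessary, as the next theorem shows.

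**Theorem 2 (Zipf Threshold).** *Fix $\alpha,\nu>0$, take $s=0$, and let $k\to\infty$.*

*(a) If $\alpha<1$, a linear code over a suitable fixed field achieves $\mathcal Z_k\subseteq\Lambda$ with $n=O(k)$. Grouped MDS systems need $n=\Omega(k^{1+\alpha})$.*

*(b) If $\alpha\ge1$, every code with $\mathcal Z_k\subseteq\Lambda$ has $n=\Omega(k\log k/\log\log k)$.*

### 3.1 Proof Sketch of Theorems 1 and 2

The positive statements follow from Theorem 3 below. For Theorem 1(b), we price each server according to how many surging files it depends on. A code may exploit idle helpers when the number of surging types is known. Averaged over that number, the advantage telescopes to at most $x_*$. For Theorem 2(b), most files in a short code have few disjoint small recovery sets, and the largest rates can be placed on those files. Details are in Appendix A.

## 4 Response Time Characterization

### 4.1 Traffic Regimes

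Our delay bound is governed by
$$
\Gamma=k^{1-\beta}\,\frac{\mu^2}{\mu+s_*}.
$$
Two regimes illustrate it.

*Few job types.* This is the regime of [1]: $k$ is fixed, $s_i=\Theta(n)$ and $m=o(n)$. With $K=k^\beta$, the set $\mathcal D$ is the entire capacity region obtained from $m$ fully flexible servers. Condition (1) holds eventually if $m=\omega(\sqrt n)$, and $\Gamma=\Theta(m^2/n)$.

*Many job types.* Here $k\to\infty$, $s_*$ is bounded and $\mu$ is a large constant. There are $O(1)$ servers per type, and $\Gamma=\Theta(k^{1-\beta})$.

### 4.2 Main Result

**Theorem 3 (Waiting and Response Times).** *Under the hypotheses of Theorem 1(a), the code can be chosen together with a deterministic routing policy that does not use the arrival rates, so that (a) and (b) hold. The constant $c>0$ depends only on $\varepsilon$.*

*(a) Suppose that $\lambda(t)\in\mathcal D$ at all times. For every $t\ge1$, the expected number of jobs arriving in $[0,t]$ that wait, and their expected total waiting time, are both at most*
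$$
t\,m\,e^{-c\Gamma}.
$$

*(b) For every constant nonzero $\lambda\in\mathcal D$,*
$$
\mathbb E[T]\le1+\frac{|u|/2+\varepsilon m}{|\lambda|}.
$$

*(c) Conversely, for every code there is a constant $\lambda\in\mathcal D$ with $|u|=m$ such that every routing policy has*
$$
\mathbb E[T]\ge1+\frac{m-x_*n_{\rm coded}}{2|\lambda|}.
$$

For Zipf traffic with $\alpha<1$, part (a) gives waiting probability and mean waiting time $\exp(-\Omega(k^\alpha))$ with $O(k)$ servers. The ranking of the files may change at any time.

#### 4.2.1 Proof sketch of Theorem 3

**Level 0.** A job that finds no idle dedicated server tries blocks of constantly many types. Each block stores all linear combinations of its files and serves a job with two tasks until it is almost fully busy. This level uses about $2m$ servers and carries almost all the overflow.

**Higher levels.** Constant-size blocks cannot absorb a rate that grows with $k$. We therefore add levels whose block sizes roughly square at each step. Only a small set of types can find all their blocks at one level full. By the power-law bound, these types send little traffic to the next level.

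**Sharing servers.** Each level must be able to decode every file, so separate codes would cost at least $k$ servers per level. The key step, Lemma 4, serves all higher levels from one constant-rate code without making any task wait.

Appendix B gives the construction, and Appendix C analyzes it.

## 5 Conclusion

For large systems with power-law surges, $2+\varepsilon$ coded servers provide the capacity of one fully flexible server and make queueing delay vanish. This exchange rate does not depend on the number of job types, and it is optimal as $k$ and the permitted concentration grow.

Several questions remain. We have not determined the best constant for a fixed $K$. Our threshold $C$ is exponential in the size of a level-0 block, and the placement of files is obtained by a probabilistic argument. Finally, the base code uses characteristic two. The construction therefore covers downloads and linear computations over such fields, but not computations over the reals.

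## Appendix A. Proofs of the Lower Bounds

### A.1 Proof of Lemma 1

Let type $i$ have $\sigma_i$ replicas and belong to a group with $g$ types and $n'$ servers. Every recovery set for $i$ contains a replica of $X_i$ or at least $g$ servers of the group. Hence $y\le\sigma_i+n'/g$. Summing over all types gives $ky\le2n$. ∎

### A.2 Proof of Theorem 1(b)

For $|S|\ge j_*$, let $\lambda^S_i=s_i+m/|S|$ for $i\in S$, and $\lambda^S_i=0$ otherwise. Its surge on any $j$ types is at most $m\min\{1,j/j_*\}\le m\varphi(j/k)$, so $\lambda^S\in\mathcal D$.

A server *depends* on a file if changing only that file can change its content. Give a server price $0$, $1$ or $1/2$ according to whether it depends on no file, exactly one file, or at least two files of $S$.

We claim that every recovery set for $i\in S$ has total price at least one. Otherwise, since the files outside $S$ do not determine $X_i$, there is one server of price $1/2$, with content $Y$, such that $X_i=F(Y,X_{S^c})$ for some function $F$. For fixed $X_{S^c}$, the map $F(\cdot,X_{S^c}):\Sigma\to\Sigma$ is onto and hence bijective. So $Y$ is a function of $X_i$ and $X_{S^c}$, contradicting its price.

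Thus $\lambda^S\in\Lambda$ implies that the sum of all prices is at least $s(S)+m$. The dedicated servers contribute $s(S)$, so the coded servers contribute at least $m$.

Now choose $j$ uniformly from $\{j_*,\dots,k\}$, and then $S$ uniformly among the sets of size $j$. Fix a coded server that depends on a nonempty set $I$ of files; any other server has price zero. Let $p_j$ be the probability that a random $j$-set misses $I$. By symmetry, such a set meets $I$ in exactly one point with probability $j(p_{j-1}-p_j)$. The expected price given $j$ is therefore
$$
\tfrac12+\tfrac12\big(jp_{j-1}-(j+1)p_j\big).
$$
The bracketed terms telescope, and their sum is $j_*p_{j_*-1}\le j_*(k-j_*+1)/k$. So the expected price is at most $(1+x_*)/2$, and $m\le n_{\rm coded}(1+x_*)/2$. ∎

### A.3 Proof of Theorem 2

(a) Apply Theorem 1(a) and Example 1 with $m=k\max\{\nu,C\}$. The largest Zipf rate is at least $(1-\alpha)\nu k^\alpha$, so Lemma 1 gives the lower bound.

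(b) All files are recoverable, so $n\ge k$. We may assume $n\le\nu k\log k$. Put
$$
\rho=\Big\lfloor\frac{\log k}{4\log\log k}\Big\rfloor,\qquad p=\frac{k}{4n},\qquad H=\rho p^{-\rho}\le k^{1/4+o(1)}.
$$
Call a type *rich* if it has at least $p^{-\rho}$ disjoint recovery sets of size at most $\rho$. Sample each server independently with probability $p$. The sample determines each rich file with probability greater than $1/2$, and its expected size is $k/4$. Hence fewer than $k/2$ types are rich.

For any other type, take a maximal disjoint family of recovery sets of size at most $\rho$. Its union has at most $H$ servers and meets every recovery set of size at most $\rho$. Such sets can therefore carry rate at most $H$ for this type.

Put the $\lceil\sqrt k\rceil$ largest rates on types that are not rich. These rates sum to at least $\nu k/2$. Indeed, this holds for $\alpha=1$ by comparing harmonic sums, and their share increases with $\alpha$. Summing the loads of all servers gives
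$$
n\ge\rho\big(\nu k/2-\lceil\sqrt k\rceil H\big)=\Omega(k\log k/\log\log k).\qquad∎
$$

### A.4 Proof of Theorem 3(c)

One server determines at most one file. By averaging, there is a set $S$ of $j_*$ types such that at most $x_*n_{\rm coded}$ coded servers individually determine a file of $S$. Let $\lambda=s+(m/j_*)\mathbf 1_S$, which lies in $\mathcal D$ as in A.2.

The single-task jobs of types in $S$ are confined to at most $s(S)+x_*n_{\rm coded}$ servers. If $\mathbb E[T]<\infty$, their long-run rate cannot exceed this number. Jobs with two or more tasks therefore have rate at least $m-x_*n_{\rm coded}$. Each has expected response time at least $3/2$, the mean of the maximum of two service times. Every other job has expected response time at least $1$. ∎

## Appendix B. Construction of the Code and the Policy

Put $\eta=\varepsilon/30$ and $\gamma=\beta/12$, and let $q\ge1/\eta$ be a power of two. The constant $C$ in (1) is chosen last and is sufficiently large in terms of $(\varepsilon,\beta,K)$.

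### B.1 Nonblocking Codes

A *pair block* for $g$ files consists of $P$ servers, where $q^g$ divides $P$. Each of the $q^g$ linear combinations of the files is stored on $P/q^g$ servers.

**Lemma 2.** *If fewer than $(1-\eta)P$ servers of a pair block are busy, each of its files can be recovered from two idle servers.*

*Proof.* More than $P/q$ servers are idle, so more than $q^{g-1}$ coefficient vectors have an idle server. For any $i$, two of these vectors differ only in coordinate $i$. The difference of the two contents is a nonzero multiple of $X_i$. ∎

The next lemma restates [12, Theorem 1.3] in the form we need. We include its proof for completeness.

**Lemma 3.** *There are $\kappa>0$ and $N_0$, depending only on $\gamma$, such that for every $N\ge N_0$ there is a systematic binary linear code with $N$ information symbols and length at most $N(1+N^{-\kappa})$ with the following property. Each information symbol has at least $N^{1-\gamma}$ disjoint recovery sets of size at most $N^\gamma$, and it equals the sum of the symbols in each of them.*

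*Proof.* Let $d=\lceil2/\gamma\rceil$, and let $z=2^\tau$ be the largest power of two with $z^d\le N^{1-\gamma/4}$. Consider the code of functions $\mathbb F_z^d\to\mathbb F_2$ that sum to zero on every affine line. The lines through a point give at least $z^{d-1}$ disjoint recovery sets of size $z-1$. We have $z\le N^{\gamma/2}$ and, for large $N$, $z^{d-1}\ge N^{1-\gamma}$.

The codimension of this code is the rank of the line–point incidence matrix, which is the same over $\mathbb F_2$ and $\mathbb F_z$. The monomials $\prod_i y_i^{a_i}$ with $0\le a_i<z$ form a basis of the $\mathbb F_z$-valued functions. We show that most of them sum to zero on every line.

By Lucas' theorem, the restriction of such a monomial to a line is a combination of powers $t^{b_1+\dots+b_d}$, where the nonzero binary digits of $b_i$ are among those of $a_i$. A power sums to zero over $t\in\mathbb F_z$ unless its exponent is a positive multiple of $z-1$.

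Suppose that all the $a_i$ vanish in the same $d$ consecutive binary positions. Multiplication by two modulo $z-1$ rotates binary digits. So multiplying by a suitable power of two turns each $b_i$ into some $b_i'<2^{\tau-d}$, and then $\sum b_i'<z-1$. If $z-1$ divides $\sum b_i$, it divides $\sum b_i'$, which forces every $b_i$ to be zero. The monomial therefore sums to zero on every line.

The fraction of monomials without such a run of zeros is at most $(1-2^{-d^2})^{\lfloor\tau/d\rfloor}\le2z^{-\kappa'}$, for some $\kappa'(d)>0$. Put the code in systematic form, take just enough copies to hold $N$ information symbols, and fix the unused ones to zero. The total length is at most $N/(1-2z^{-\kappa'})+z^d$, which has the required form. ∎

Now let $N_1,\dots,N_h\ge\max\{N_0,4^{1/\gamma}\}$ and $R\ge1$ be integers. Put $L_0=1$ and
$$
L_\ell=N_1\cdots N_\ell,\qquad B_\ell=\lceil RL_\ell^{1-3\gamma}\rceil .
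$$
For $1\le\ell\le h$, cut an ordered list of $L_h$ files into consecutive *level-$\ell$ blocks* of size $L_\ell$.

**Lemma 4 (One Code for All Levels).** *These files have a binary linear code on at most $RL_h\prod_\ell(1+N_\ell^{-\kappa})$ servers with the following property. Let jobs arrive and finish in any order, each labelled with a level in $\{1,\dots,h\}$. Suppose that a level-$\ell$ job arrives only when its level-$\ell$ block has fewer than $B_\ell$ unfinished level-$\ell$ jobs. Then every level-$\ell$ job can be assigned on arrival to a recovery set of at most $L_\ell^\gamma$ idle servers.*

*Proof.* Take the tensor product of the codes of Lemma 3 for $N_1,\dots,N_h$. Its positions are tuples $y=(y_1,\dots,y_h)$, and each line in direction $\ell$ is a codeword of the $\ell$-th code. The files occupy $\prod_\ell[N_\ell]$, with $y_1$ varying fastest, then $y_2$, and so on. Store each position on $R$ servers.

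An *$\ell$-cell* is the set of positions with a fixed value of $(y_{\ell+1},\dots,y_h)$. Thus a $0$-cell is a single position, and a level-$\ell$ block is the set of files in an $\ell$-cell. An *$\ell$-request* asks for a position with $y_j\le N_j$ for all $j\le\ell$.

A level-$\ell$ job creates one *original* $\ell$-request. For $\ell\ge1$, we serve an $\ell$-request by choosing one of the recovery sets for $y_\ell$ in the $\ell$-th code. This creates at most $N_\ell^\gamma$ *inherited* $(\ell-1)$-requests, in distinct $(\ell-1)$-cells inside the same $\ell$-cell. A $0$-request reserves a server at its position. All requests stay active until their job finishes.

We maintain the invariant that every $\ell$-cell has at most $B_\ell$ active inherited $\ell$-requests. By hypothesis, it also has at most $B_\ell$ original ones. When a new $\ell$-request is to be served, its cell thus contains fewer than $2B_\ell$ other active $\ell$-requests. These account for all inherited $(\ell-1)$-requests in the cell. The number of its $(\ell-1)$-cells that have reached their limit is therefore less than
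$$
\frac{2B_\ell N_\ell^\gamma}{B_{\ell-1}}\le4N_\ell^{1-2\gamma}\le N_\ell^{1-\gamma}.
$$
One of the disjoint recovery sets avoids all these cells. Choosing it preserves the invariant.

At the bottom, each position has at most $B_0=R$ active requests, so each request has a server of its own. The job uses at most $\prod_{j\le\ell}N_j^\gamma=L_\ell^\gamma$ servers, and their contents sum to its file. ∎

### B.2 Placement of the Files

Choose a power of two $G\ge N_0$ such that
$$
G^\gamma\ge16K/\eta,\qquad \exp\Big(2\sum_{j\ge0}(2^jG)^{-\kappa}\Big)\le2 .
$$
Let $g\ge3G^2/\eta$ be a power of two, and let $D=\lceil4/\gamma\rceil$.

First suppose $k\ge g$. Add dummy types, with zero files and no traffic, until the number of types is a power of two $k'<2k$. Start from $L_h=k'$, and repeatedly let $L_{\ell-1}$ be the smallest power of two that is at least $\sqrt{L_\ell}$. Stop at the first value below $G^2$, and index the sequence so that this value is $L_1$.

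Put $N_1=L_1$ and $N_\ell=L_\ell/L_{\ell-1}$. These are powers of two, all at least $G$, and $N_2<\dots<N_h$. Hence $\prod_\ell(1+N_\ell^{-\kappa})\le2$.

The coded servers form three disjoint parts.

1. **Level 0.** Take $g$ partitions of the types into sets of size $g$, giving $b_0=k'$ sets. Give each set a pair block of size $P=q^g\lceil2(1+10\eta)m/(b_0q^g)\rceil$.
2. **Levels $1,\dots,h$.** Take $D$ orderings of the types. For each, build the code of Lemma 4 with $R=\lceil\eta m/(Dk')\rceil$.
3. **Reserve.** Give each real type $r=\lceil\eta\mu\rceil$ replicas, labelled modulo $r$.

For large $C$, these parts use at most $(2+21\eta)m$, $4\eta m$ and $2\eta m$ servers. So $n_{\rm coded}\le(2+\varepsilon)m$. We use the following parameters.

| Parameter | Level $0$ | Level $\ell\ge1$ |
|---|---|---|
| Number of blocks $b_\ell$ | $k'$ | $Dk'/L_\ell$ |
| Block threshold $M_\ell$ | $(1-\eta)P$ | $B_\ell$ |
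| Bound $Q_\ell$ on tasks per job | $2$ | $L_\ell^\gamma$ |
| Fraction $f_\ell$ | $1-\eta$ | $L_\ell^{-\gamma}/2$ |
| Type count $j_\ell$ | $k'/L_1$ | $k'/L_\ell$ |

If $k<g$, put $h=0$ and omit part 2. Use a single pair block containing all types, padded to $g$ files, and set $b_0=j_0=1$. The other definitions and the server count are unchanged. In both cases $j_h=1$.

A family of level-$\ell$ blocks *traps* a type if it contains every level-$\ell$ block to which that type belongs.

**Lemma 5.** *The partitions and orderings can be chosen so that, at every level $\ell$, each family of at most $f_\ell b_\ell$ blocks traps fewer than $j_\ell$ types.*

*Proof.* If $k<g$, such a family is empty. Otherwise, generate the partitions and orderings from independent uniform permutations.

Consider a level built from $d$ partitions. Fix a set of $j$ types and a family of block positions. Suppose the family contains fractions $\xi_1,\dots,\xi_d$ of the blocks of these partitions, with average at most $f$. It traps the $j$ types with probability at most $\prod_i\xi_i^{\,j}\le f^{dj}$.

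At level 0, a union bound over sets and families gives failure probability at most
$$
4^{k'}e^{-\eta gk'/L_1}\le(4e^{-3})^{k'}<1 .
$$
At level $\ell\ge1$, with $L=L_\ell$ and $j=k'/L$, it gives at most
$$
(eL)^j\,2^{Dj}\,(L^{-\gamma}/2)^{Dj}\le eL^{-3}.
$$
These last bounds sum to less than one over $\ell\ge1$. The level-0 partitions and the $D$ orderings are chosen separately, which proves the lemma. ∎

### B.3 The Routing Policy

Let $\psi(j)=\eta(1+2\eta)\,m\,\varphi(j/k)$, and define
$$
a_0=\psi(k),\qquad a_\ell=\psi(j_{\ell-1})\ \ (\ell\ge1),\qquad J_\ell=(1+\eta)^2Q_\ell a_\ell/\eta .
$$
Divide time into windows of length $\eta$. Each task is counted against the level and block that admitted its job. Level $\ell$ is *open* during a window if it has at most $J_\ell$ unfinished tasks at the start of that window. A level-$\ell$ block is *full* when it has at least $M_\ell$ unfinished tasks.

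An arriving type $i$ job is routed as follows.

1. If a dedicated server of type $i$ is idle, use it. Otherwise the job *overflows*.
2. Try levels $0,\dots,h$ in order. Level $\ell$ admits the job if it is open, its number of admissions in this window would remain at most $a_\ell$, and one of its blocks containing $i$ is not full. Serve the job through that block, using Lemma 2 or Lemma 4.
3. If no level admits the job, it is *rejected*. The $j$-th rejected job of the window joins the reserve server of its type with label $j\bmod r$.

By Lemmas 2 and 4, only rejected jobs can wait.

## Appendix C. Proofs of Theorem 3(a), (b) and Theorem 1(a)

Let $A(S)$ be the number of overflowing jobs with types in $S$ during a given window. Call the window *regular* if $A(S)\le\psi(|S|)$ for all $S$. Call it *good* if, in addition, every level is open.

### C.1 Good Windows

**Lemma 6.** *No job is rejected in a good window.*

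*Proof.* We first check that
$$
J_\ell+Q_\ell a_\ell\le(1+4\eta)Q_\ell a_\ell/\eta\le f_\ell b_\ell M_\ell.\tag{2}
$$
The first inequality follows from the definition of $J_\ell$. At level 0, the middle term is at most $2(1+7\eta)m$. The right side is at least $2(1-\eta)^2(1+10\eta)m\ge2(1+7\eta)m$.

At level $\ell\ge1$, write $L=L_\ell$. Since $j_{\ell-1}\le2kL^{-1/2}$, we have $a_\ell\le4\eta KmL^{-6\gamma}$. So the middle term is at most $8KmL^{-5\gamma}$. The right side is at least $DRk'L^{-4\gamma}/2\ge\eta mL^{-4\gamma}/2$. Now (2) follows from $L^\gamma\ge16K/\eta$.

Altogether, at most $J_\ell+Q_\ell a_\ell$ tasks of level $\ell$ are present during the window. By (2), at most $f_\ell b_\ell$ of its blocks are ever full in the window. By Lemma 5, these blocks trap fewer than $j_\ell$ types.

We show by induction that at most $a_\ell$ jobs reach level $\ell$. For $\ell=0$ this follows from regularity. If it holds for $\ell$, the admission limit at that level never turns a job away. So only jobs of trapped types pass the level, and by regularity there are at most $\psi(j_\ell)$ of them. For $\ell<h$ this number is $a_{\ell+1}$. At level $h$ no type is trapped, because $j_h=1$. ∎

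### C.2 Windows That Are Not Good

Let $\mathcal F_v$ be the history at the start of window $v\ge0$, and put $\mathcal F_{-1}=\mathcal F_0$. We include in this history the full service requirement of each reserve job that has already arrived. This changes neither the arrival intensities nor the service rates at the other servers.

Condition (1) gives
$$
\frac{\mu^2}{\mu+s_*}\ge\frac C2,\qquad \Gamma\ge\frac C2\,k^{1-\beta}.\tag{3}
$$

**Lemma 7.** *Given $\mathcal F_v$, window $v$ is irregular with probability at most $ke^{-\eta^4\Gamma/16}$, and $\mathbb E[A([k])^4\mid\mathcal F_v]\le200m^4$. For constant $\lambda$, also $\mathbb E[A([k])\mid\mathcal F_v]\le\eta(|u|+\eta m)$.*

*Proof.* Put $w=\sqrt{1+s_*}$ and $\theta=\eta^2\mu/(8(\mu+s_*))$. For integers $I\ge0$, define
$$
d(I)=(1-I/w)^+,\qquad H(I)=\sum_{I'>I}d(I')\in[0,w].
$$
Let $I_i$ be the number of idle dedicated servers of type $i$. Fix $S$. Let $\Phi$ be the number of overflows from $S$ so far in the window, plus $\sum_{i\in S}H(I_i)$.

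An arrival of type $i\in S$ raises $\Phi$ by $d(I_i)$, including when $I_i=0$. A completion at a dedicated server of type $i$ lowers it by $d(I_i+1)$. So the contribution of type $i$ to the relative drift of $e^{\theta\Phi}$ is
$$
\lambda_i(t)\big(e^{\theta d(I_i)}-1\big)+(s_i-I_i)\big(e^{-\theta d(I_i+1)}-1\big)
\le\theta\big[(1+\theta)u_i(t)+2w+2\theta s_*\big].
$$
Here we used $\lambda_i\le s_i+u_i$, the inequality $e^y\le1+y+y^2$ for $|y|\le1$, and the bounds $s_i(d(I)-d(I+1))\le w$ and $I\,d(I+1)\le w$.

At the start of the window, $\Phi\le w|S|$. For large $C$ we have $3w+2\theta s_*\le\eta^2\mu/2$. Suppose that the surge on $S$ is at most a constant $\bar u$ at all times. Integrating the drift over the window gives
$$
\log\mathbb E\big[e^{\theta A(S)}\mid\mathcal F_v\big]\le\theta\eta\Big[(1+\tfrac\eta2)\bar u+\tfrac\eta2\,\mu|S|\Big].\tag{4}
$$

Let $x=|S|/k$ and take $\bar u=m\varphi(x)$. Since $\varphi(x)\ge x^\beta\ge x$, the right side of (4) is at most $\theta\eta(1+\eta)m\varphi(x)$. By Markov's inequality,
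$$
\mathbb P\big(A(S)>\psi(|S|)\mid\mathcal F_v\big)\le\exp(-\theta\eta^2\mu kx^\beta).
$$
There are at most $\exp(kx\log(e/x))\le\exp(kx^\beta/(1-\beta))$ sets of this size. By (3), $\theta\eta^2\mu\ge2/(1-\beta)$ for large $C$. A union bound over nonempty sets gives
$$
k\exp(-\theta\eta^2\mu k^{1-\beta}/2)=ke^{-\eta^4\Gamma/16}.
$$

Write $A=A([k])$. By (4), $\mathbb E[e^{\theta(A-m)}\mid\mathcal F_v]\le1$. Since $\theta m\ge1$, we get $\mathbb E[A^4\mid\mathcal F_v]\le8m^4+8\cdot24\,\theta^{-4}\le200m^4$. The last claim follows from (4) with $\bar u=|u|\le m$ and Jensen's inequality. ∎

**Lemma 8.** *Given $\mathcal F_v$, each level fails to be open in window $v+1$ with probability at most $e^{-\eta^4\Gamma}$.*

*Proof.* Drop the level index. Let $Z$ be the number of unfinished tasks at the start of window $v$. A level gains at most $Qa$ tasks in a window, and only if it is open. Hence $Z\le J+Qa\le2Qa/\eta$ always.

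All these tasks are in service. Each survives the window independently with probability $e^{-\eta}\le1/(1+\eta)$. So the count at the start of the next window is at most
$$
\mathrm{Bin}(Z,e^{-\eta})+Qa\,\mathbf 1\{Z\le J\}.
$$
Whether or not $Z\le J$, this has conditional mean at most $J/(1+\eta)+Qa=J-\eta Qa$. By Hoeffding's inequality, it exceeds $J$ with probability at most $e^{-\eta^3Qa}$. Finally, $Qa\ge\psi(1)\ge\eta\Gamma$. ∎

All levels are open in window $0$, and there are at most $k$ levels. Therefore, for every $v\ge0$,
$$
\mathbb P(\text{window }v\text{ is not good}\mid\mathcal F_{v-1})\le2ke^{-\eta^4\Gamma/16}.\tag{5}
$$

### C.3 Proof of Theorem 3(a)

Fix a reserve label. Let $Y_v$ be the number of jobs, over all types, that receive this label in window $v$. Let $W_v$ be their total service requirement.

By Lemma 6, $Y_v=0$ in a good window. In any window, $Y_v\le1+A([k])/r$. Since $m/r\le k/\eta$, Lemma 7, (5) and the Cauchy–Schwarz inequality give
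$$
\mathbb E[Y_v^2\mid\mathcal F_{v-1}]=O\big(\eta^{-2}k^{5/2}e^{-\eta^4\Gamma/32}\big),
$$
with an absolute implied constant. Put $\delta=e^{-\eta^4\Gamma/64}$. By (3), for large $C$ this bound is at most $\delta/4$, and $\delta\le\eta/2$.

A job's service requirement is independent of everything that precedes its assignment. Conditionally on $\mathcal F_{v-1}$, Wald's identities give $\mathbb E W_v=\mathbb E Y_v$ and $\mathbb E(W_v-Y_v)^2=\mathbb E Y_v$. Hence each of $Y_v$, $Y_v^2$, $W_v$ and $W_v^2$ has conditional mean at most $\delta$.

Imagine that all jobs with this label go to a single unit-speed server. Its workload dominates that of each actual reserve server with the label. Let $V_v$ be its workload at the start of window $v$, and set $V_{-1}=W_{-1}=0$. Then $V_0=0$ and
$$
V_{v+1}\le(V_v-\eta)^++W_v.\tag{6}
$$
We have $V_v\le V_{v-1}+W_{v-1}$, and $V_{v-1}$ is $\mathcal F_{v-1}$-measurable. Conditioning for the first term and using Cauchy–Schwarz for the second gives
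$$
\mathbb E[V_vW_v],\ \mathbb E[V_vY_v]\ \le\ \delta\,\mathbb E V_{v-1}+\delta.\tag{7}
$$
Squaring (6) and using (7),
$$
\mathbb E V_{v+1}^2\le\mathbb E V_v^2-2\eta\,\mathbb E V_v+2\delta\,\mathbb E V_{v-1}+\eta^2+3\delta .
$$
Summing over $0\le v<N$ yields $\sum_{v<N}\mathbb E V_v\le N(\eta^2+3\delta)/\eta\le2N$.

A job with this label in window $v$ waits at most $V_v+W_v$. By (7), the expected total waiting time over $N$ windows is at most
$$
\sum_{v<N}\mathbb E[Y_v(V_v+W_v)]\le4\delta N .
$$
The expected number of these jobs is at most $\delta N$.

There are $r\le2\eta\mu$ labels, and $[0,t]$ is covered by $N\le2t/\eta$ windows. So both quantities in Theorem 3(a) are at most $16\delta\mu t$. For large $C$, this is at most $tme^{-c\Gamma}$ with $c=\eta^4/128$. ∎

### C.4 Proofs of Theorem 3(b) and Theorem 1(a)

Let $\lambda\in\mathcal D$ be constant, and consider the jobs arriving in $[0,t]$.

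- A job sent to a dedicated or reserve server has mean service time $1$.
- A level-0 job has mean response time $3/2$. By Lemma 7, the long-run rate of such jobs is at most $|u|+\eta m$.
- The response time of a higher-level job is at most the sum of its task service times. These tasks run without queueing on at most $4\eta m$ servers, so their expected total is at most $4\eta m(t+1)$.

Adding the waiting time from part (a), and taking $C$ large enough that $e^{-c\Gamma}\le\eta$, we obtain
$$
|\lambda|\,\mathbb E[T]\le|\lambda|+\tfrac12(|u|+\eta m)+4\eta m+\eta m\le|\lambda|+\tfrac12|u|+\varepsilon m .
$$
This proves Theorem 3(b).

Finally, let $\lambda_{i,U}(t)$ be the expected number of type $i$ jobs routed to $U$ by time $t$, divided by $t$. A server outside the reserve never has a queue, so it receives at most $t+1$ tasks in expectation. A reserve server receives at most $\delta<\eta$ tasks per window in expectation. Any limit point of $(\lambda_{i,U}(t))$ as $t\to\infty$ therefore satisfies Definition 1. Hence $\mathcal D\subseteq\Lambda$, which proves Theorem 1(a). ∎
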